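# Sharp limits on the stability of catalytic-regularized Cox regression using designed synthetic data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Cox catalytic prior regularizes a proportional hazards model with $p$ covariates through $M$ synthetic subjects. Li and Huang (2023) showed that, for independently sampled subjects and $M>Cp^2$, the resulting estimator is within squared distance $O_p(p/M)$ of its $M=\infty$ version. We ask how much is gained by designing the subjects instead. We let $p\to\infty$ and take a synthetic population whose covariates are independent, bounded, standardized and unrelated to survival. A design may use any survival times and any covariate vectors of norm $O(\sqrt p)$, chosen without the observed data. For $M\ge p^2$, we prove that the worst-case rate can be improved if and only if $M$ outgrows every power of $p$. If $p^k\ll M\ll p^{k+1}$ with $k\ge2$, and the $M=\infty$ estimate has norm at most $L$, the minimax constant in front of $p/M$ under truncated squared error is at least $\sum_{j\ge 2k+1}L^{2j}/j!$. For balanced binary covariates, an explicit randomized orthogonal array attains this value. Analogous bounds hold for every $k\ge1$ for regular Cox samples with $p^2/n\to0$ and total synthetic weight $O(p)$.

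## 1 Introduction

The Cox model (Cox, 1972) is the standard tool for relating survival times to covariates. Its partial likelihood estimator needs regularization once the dimension $p$ is a sizeable fraction of the sample size $n$. Catalytic priors (Huang et al., 2020) regularize by adding down-weighted synthetic observations. Li and Huang (2023) brought this idea to the Cox model and proposed the catalytic-regularized estimator (CRE), an approximate posterior mode.

A CRE computed from $M$ synthetic subjects approximates the estimator based on the whole synthetic population. Li and Huang bound the squared approximation error by $O_p(p/M)$ for independent draws. The analyst need not draw independently, however. In linear regression, an orthogonal design with $O(p)$ points reproduces the population prior exactly. In the Cox model the integrand is analytic, so in fixed dimension Gaussian quadrature converges faster than any power of $M$. One might therefore expect a careful design to do much better than $p/M$.

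We show that in high dimension, with $M$ polynomial in $p$, design improves only the constant. We work with the population and designs specified in Section 3.1 and obtain three results.

(1) We prove a lower bound for all such designs, random or deterministic. For $M\ge p^2$, the worst-case rate $p/M$ can be beaten exactly when $\log M/\log p\to\infty$.

(2) For balanced binary covariates and $p^k\ll M\ll p^{k+1}$ with $k\ge2$, we find the exact minimax constant. It is a step function of $\log M/\log p$. An optimal design removes the interactions of order at most $2k+1$ and leaves the full Monte Carlo error on the others.

(3) We prove corresponding bounds for every $k\ge1$ when the data are a regular Cox sample, $p^2/n\to0$, and the total weight is $O(p)$. Here the design may also depend on all observed covariates.

Section 2 recalls the CRE. Section 3 formulates the design problem and gives our construction. Section 4 states the theorems, Section 5 evaluates the constants, and Section 6 describes what remains open. Proofs are in the appendices.

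## 2 Review of existing methods

We recall only the definitions needed below. Appendix A discusses earlier work.

Let $Q(\beta)$ be the log partial likelihood of the observed data, a smooth concave function on $\mathbb R^p$. Take uncensored synthetic subjects $D=\{(x_i,y_i)\}_{i=1}^m$, a surrogate hazard $h_0^+>0$ and a total weight $\tau>0$. The Cox catalytic prior is proportional to $\exp\{-\tau\Psi_D(\beta)\}$, where
$$
\Psi_D(\beta)=\sum_{i=1}^m w_ie^{x_i^\top\beta}-\bar x^\top\beta,\qquad w_i=\frac{h_0^+y_i}{m},\qquad \bar x=\frac1m\sum_{i=1}^m x_i .
$$
For a synthetic population $(X^*,Y^*)$, the population prior replaces $\Psi_D$ by $\Psi(\beta)=\mathbb E(h_0^+Y^*e^{X^{*\top}\beta}-X^{*\top}\beta)$. The CRE and its population version are
$$
\hat\beta_D\in\arg\max\,(Q-\tau\Psi_D),\qquad \hat\beta_\infty=\arg\max\,(Q-\tau\Psi).
$$
Write $\Delta=\hat\beta_D-\hat\beta_\infty$. Every loss is taken to be infinite if $\hat\beta_D$ does not exist.

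The stability theorem of Li and Huang (2023) holds the observed data and $\tau$ fixed and assumes $\|\hat\beta_\infty\|\le L$. For $M>Cp^2$ independent draws from a bounded population with independent standardized covariates, it gives $\|\Delta\|^2=O_p(p/M)$. Their consistency theorem concerns the regime $p^2/n\to0$, $\tau=O(p)$.

## 3 Synthetic designs for Cox catalytic priors

### 3.1 Problem formulation

Fix $B\ge1$ and $L>0$. All limits are taken as $p\to\infty$.

**Condition 1.** The coordinates of $X^*$ are independent, with mean 0, variance 1 and $|X_j^*|\le B$. The time $Y^*$ is independent of $X^*$, and $h_0^+\mathbb EY^*=1$.

The second sentence holds for Li and Huang's default choice, in which $Y^*$ is exponential with rate $h_0^+$. Under Condition 1, $\Psi(\beta)=\mathbb Ee^{X^{*\top}\beta}$. We call the population *balanced binary* if $X^*$ is uniform on $\{\pm1\}^p$.

A *design* is a list of $m\le M$ subjects with $\|x_i\|\le B\sqrt p$ and $y_i>0$. Its covariates need not be centered or lie in the support of $X^*$. Since the times are free, the $w_i$ are arbitrary positive weights. A *scheme* is a probability distribution on designs.

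Let $\mathcal I_L$ be the set of pairs (observed dataset, $\tau$) with $\|\hat\beta_\infty\|\le L$. Define
$$
\mathcal R_A=\inf_{\text{schemes}}\ \sup_{\mathcal I_L}\ \mathbb E\Big(\frac Mp\|\Delta\|^2\wedge A\Big),
$$
$$
\underline{\mathcal R}=\lim_{A\to\infty}\liminf_{p\to\infty}\mathcal R_A,\qquad
\overline{\mathcal R}=\lim_{A\to\infty}\limsup_{p\to\infty}\mathcal R_A .
$$
Truncation ensures that a lower bound cannot come from events of vanishing probability.

The scheme may depend on the population, $M$ and $L$, but not on the dataset. Some restriction of this kind is needed, since a design chosen after seeing $\hat\beta_\infty$ only has to match $\nabla\Psi$ at one point.

### 3.2 Specification of a design

Fix $k\ge1$ and suppose $M/p^k\to\infty$. For $x$ in a finite field of characteristic two, let $\mathrm{Tr}(x)\in\{0,1\}$ be its trace, and put $b_l(x)=(x,x^3,\dots,x^{2l-1})$.

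Let $q$ be the power of two in $[2p,4p)$. Let $q_0$ be the largest power of two with $q_0^{2k+1}\le(M/q^k)^{1/2}$. Then $q_0\to\infty$, and the additive group $\Gamma=\mathbb F_q^k\times\mathbb F_{q_0}^{2k+1}$ has order $N=o(M)$. For $i=0,1$, set
$$
W_i=\{x\in\mathbb F_{q_0}\setminus\{0\}:\mathrm{Tr}(x^{4k+3})=i\}.
$$
A block of $N$ subjects is generated in three steps.

(1) Draw $\xi_1,\dots,\xi_p$ without replacement from $\mathbb F_q\setminus\{0\}$. Independently, draw uniform $\eta_j\in W_0$, $\eta_j'\in W_1$ and $\sigma_j\in\{\pm1\}$ for each $j\le p$.

(2) Set $v_j=\big(b_k(\xi_j),\ b_{2k+1}(\eta_j)+b_{2k+1}(\eta_j')\big)\in\Gamma$.

(3) For each character $\chi:\Gamma\to\{\pm1\}$, create a subject with covariates $(\sigma_j\chi(v_j))_{j\le p}$ and time $1/h_0^+$.

The design consists of $\lfloor M/N\rfloor$ independent blocks.

The first component of $v_j$ is the classical BCH construction, which balances all interactions of order at most $2k$. The second comes from the pseudorandom graphs without short odd cycles of Alon (1994) and Alon and Kahale (1998). It balances order $2k+1$ without inflating the variance at higher orders. The usual foldover, which pairs $x$ with $-x$, would double the variance at even orders.

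## 4 Theoretical properties

Our constants involve the tail of the exponential series,
$$
T_k(u)=\sum_{j\ge2k+1}\frac{u^j}{j!}.
$$

### 4.1 Lower bound

**Theorem 1 (Lower bound for all designs).** *Suppose Condition 1 holds, $k\ge2$, $M/p^2\to\infty$ and $M=o(p^{k+1})$. Then $\underline{\mathcal R}\ge T_k(L^2)$.*

Consequently, for each $c<T_k(L^2)$ there is $\delta>0$ with the following property. For all large $p$, every scheme has an instance in $\mathcal I_L$ on which $\mathbb P(\|\Delta\|^2\ge cp/M)\ge\delta$.

The proof expands the gradient of the log prior in Hermite polynomials. From degree $2k+1$ onward, the contributions of any two synthetic subjects have nonnegative inner product, so they cannot cancel. The population has almost no mass in these degrees.

### 4.2 Sharpness

**Theorem 2 (Exact minimax constant).** *Suppose the population is balanced binary, $k\ge2$ and $M/p^k\to\infty$. The scheme of Section 3.2 gives $\overline{\mathcal R}\le T_k(L^2)$. If also $M=o(p^{k+1})$, then*
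$$
\underline{\mathcal R}=\overline{\mathcal R}=\sum_{j\ge2k+1}\frac{L^{2j}}{j!}.
$$

For general populations, we determine when the rate itself can change. Note that $\mathcal R_1\to0$ means that some sequence of schemes has $\|\Delta\|^2=o_p(p/M)$ uniformly over $\mathcal I_L$.

**Theorem 3 (Threshold for a faster rate).** *Suppose Condition 1 holds and $M\ge p^2$. Then $\mathcal R_1\to0$ if and only if $\log M/\log p\to\infty$.*

### 4.3 Sampled data

Theorem 1 uses least favorable datasets. The same obstruction occurs for data sampled from a Cox model with coefficient $\beta_0$. Put $\hat\Sigma=-\nabla^2Q(\beta_0)/n$.

**Condition 2.** The law of the observed covariates does not depend on $\beta_0$. Uniformly over $\|\beta_0\|\le L$,
$$
\max_i\|X_i\|^2=o_p(n/p),\qquad \|\nabla Q(\beta_0)\|^2=O_p(np),\qquad \|\hat\Sigma\|+\|\hat\Sigma^{-1}\|=O_p(1).
$$

Appendix F verifies this condition in a standard example. Define the standardized loss
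$$
Z=\frac{n^2}{\tau^2}\,\frac Mp\,\|\hat\Sigma\Delta\|^2 .
$$
Let $\underline{\mathcal S}$ and $\overline{\mathcal S}$ be the two iterated limits, as in Section 3.1, of $\inf_{\text{schemes}}\sup_{\|\beta_0\|\le L}\mathbb E(Z\wedge A)$. The expectation now includes the data, and the scheme may depend on the observed covariates.

**Theorem 4 (Stability for Cox samples).** *Suppose Conditions 1 and 2 hold, $p^2/n\to0$, and $\tau=O(p)$ is deterministic. Let $k\ge1$.*

*(a) If $M/p\to\infty$ and $M=o(p^{k+1})$, then $\underline{\mathcal S}\ge e^{L^2}T_k(L^2)$.*

*(b) If the population is balanced binary and $M/p^k\to\infty$, the scheme of Section 3.2 gives $\overline{\mathcal S}\le e^{L^2}T_k(L^2)$.*

## 5 Numerical illustration

Write $U_D=\nabla\Psi_D-\nabla\Psi$. The constant in Theorem 4(b) arises as a bound on $(M/p)\mathbb E\|U_D(\beta)\|^2$. For independent binary draws with exponential times, this quantity equals
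$$
2\Psi(2\beta)-2\Psi(\beta)+1-\|\nabla\Psi(\beta)\|^2/p.
$$
At $\beta=Lp^{-1/2}(1,\dots,1)$, it tends to $2e^{2L^2}-2e^{L^2/2}+1$. The table evaluates these limiting formulas and is not a simulation.

| | $L=0.5$ | $L=1$ | $L=1.5$ |
|---|---|---|---|
| Independent sampling | 2.03 | 12.5 | 175 |
| Optimal, $p\ll M\ll p^2$ | 0.0036 | 0.59 | 35 |
| Optimal, $p^2\ll M\ll p^3$ | 0.000011 | 0.027 | 7.0 |

At $L=1$, design gains a factor of about 21 on the first step and about 460 on the second.

## 6 Discussion

For polynomial $M\ge p^2$, the rate found by Li and Huang is the best possible over the designs considered here. The constant can be lowered substantially, and for balanced binary covariates we have determined by how much.

Several cases are not settled. These include the exact constant for other populations, the critical sizes $M\asymp p^k$, and the worst case over $\mathcal I_L$ when $M\ll p^2$. We do not treat synthetic covariates of norm much larger than $\sqrt p$. The optimal blocks are also large, so the gains at moderate $p$ need separate study.

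## Appendix A. Related literature

The closest statistical results are the stability theorem of Li and Huang (2023) and its counterpart for generalized linear models (Li and Huang, 2024). Both are upper bounds for independent synthetic draws. We know of no earlier lower bound over all designs and no earlier exact minimax constant.

Victoir (2004) and Kuperberg (2004) build cubature rules from orthogonal arrays. Kuperberg obtains degree $2k+1$ on the cube with $O(p^k)$ nodes, the optimal order. Those results concern exactness, whereas our constant is determined by the degrees that are not integrated exactly. That randomized orthogonal arrays remove low-order interactions from the variance is due to Owen (1994), and Appendices D and E use this idea. Neumayer et al. (2026) give positive rules with optimal bounds in terms of the singular numbers of a kernel. Such bounds discard about as many basis functions as there are nodes, which here corresponds to degree $k$ rather than $2k+1$.

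Lower bounds for sums of powers of inner products go back to Welch (1974); see Castellano et al. (2026) for recent refinements. Keeping only the diagonal of a nonnegative kernel is a device of Sloan and Woźniakowski (1998) and Novak (1999), and we use it in Lemma 3. Staircases indexed by polynomial degree occur for random features (Ghorbani et al., 2021), where the nodes are sampled rather than optimized.

## Appendix B. Preliminaries

Constants $C,c>0$ depend only on $B$, $L$, $k$ and the radius $r$ introduced below. Matrix norms are operator norms unless marked as Frobenius norms.

**Lemma 1.** *On $\|\beta\|\le L+1$, we have $\|\nabla\Psi\|\le C$ and $cI\preceq\nabla^2\Psi\preceq CI$. The Hessian is $C$-Lipschitz there, and*
$$
\|\nabla^2\Psi(\beta)-e^{\|\beta\|^2/2}(I+\beta\beta^\top)\|\le C\|\beta\|_\infty .
$$

*Proof.* Let $\kappa_j$ be the cumulant generating function of $X_j^*$, and put $t_j=\kappa_j'(\beta_j)$. Then
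$$
\Psi=e^{\sum_j\kappa_j(\beta_j)},\qquad \nabla\Psi=\Psi t,\qquad \nabla^2\Psi=\Psi\{\mathrm{diag}(\kappa_j''(\beta_j))+tt^\top\}.\tag{1}
$$
We have $\kappa_j(0)=\kappa_j'(0)=0$, $\kappa_j''(0)=1$ and $|\kappa_j'''|\le2B\kappa_j''$. Hence $e^{-2B|u|}\le\kappa_j''(u)\le e^{2B|u|}$. Substitution in (1) gives all the claims. ∎

Let $J$ and $J_D$ be the averages of $\tau\nabla^2\Psi-\nabla^2Q$ and $\tau\nabla^2\Psi_D-\nabla^2Q$, respectively, over the segment from $\hat\beta_\infty$ to $\hat\beta_D$. Subtracting the first-order conditions gives
$$
\tau U_D(\hat\beta_D)=-J\Delta,\qquad \tau U_D(\hat\beta_\infty)=-J_D\Delta.\tag{2}
$$
We also use the *sphere argument*: if a differentiable convex function has positive outward derivative everywhere on a sphere, then it has a minimizer, and all its minimizers lie inside that sphere.

## Appendix C. Proof of Theorem 1

### C.1 A lower bound for the gradient

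Fix $r>0$ and a positive sequence $\epsilon_p\to0$. For $z\sim N(0,I_p)$ and $\rho\in\{r,r/2\}$, put
$$
\beta=\frac{\rho z}{\sqrt p},\qquad P=(I+\beta\beta^\top)^{-1},\qquad
\ell_\rho=\frac Mp\inf_{\|h\|\le\epsilon_p/\sqrt p}\|PU_D(\beta+h)\|^2 .
$$
The second radius prevents a design from imitating the population on a single sphere with short, heavily weighted covariate vectors.

**Proposition 1.** *Suppose Condition 1 holds, $k\ge1$, $M/p\to\infty$ and $M=o(p^{k+1})$. For each $\alpha\in(0,1]$,*
$$
\lim_{A\to\infty}\liminf_{p\to\infty}\inf_D\big\{\mathbb E_z(\ell_r\wedge A)+\alpha\,\mathbb E_z(\ell_{r/2}\wedge A)\big\}\ge e^{r^2}T_k(r^2).
$$

For a vector-valued function $F$ of $z$, let $F_j$ be its Hermite component of degree $j$, and write $\|F\|_{L^2}^2=\mathbb E\|F\|^2$. We use three standard facts (Janson, 1997), for smooth $F$ whose right-hand sides are finite:
$$
\sum_{l\ge0}\frac{\mathbb E\|\nabla^lF\|_{\mathrm F}^2}{l!}=\sum_j2^j\|F_j\|_{L^2}^2,\tag{3}
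$$
$$
\mathbb E(z^\top F-\mathrm{div}\,F)^2\le\sum_j(j+1)\|F_j\|_{L^2}^2,\tag{4}
$$
$$
(\mathbb E\|F\|^4)^{1/2}\le\sum_j3^j\|F_j\|_{L^2}^2.\tag{5}
$$
The first two follow from Gaussian integration by parts. The third is Nelson's hypercontractive inequality applied to each coordinate, followed by Minkowski's inequality.

The degree-$j$ component $H_j(a)$ of $e^{a^\top z-\|a\|^2/2}$ satisfies $\mathbb EH_j(a)H_j(a')=(a^\top a')^j/j!$ and $\nabla_zH_j(a)=aH_{j-1}(a)$.

Let $\mu$ be either $\mu_D=\sum_iw_i\delta_{x_i}$ or the law $\mu_*$ of $X^*$. Put $s(x)=\|x\|^2/p\le B^2$ and $d\tilde\mu=e^{\rho^2s/2}d\mu$. Define
$$
G^\mu(z)=\int xe^{x^\top\beta}d\mu(x),\qquad a_j(\mu)=\iint(x^\top x'/p)^j\,d\tilde\mu(x)\,d\tilde\mu(x').
$$
Then
$$
G_j^\mu=\int xH_j(\rho x/\sqrt p)\,d\tilde\mu(x),\qquad \|G_j^\mu\|_{L^2}^2=p\,\frac{\rho^{2j}}{j!}\,a_{j+1}(\mu).\tag{6}
$$
From now on write $d=2k+1$ and
$$
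F(z)=U_D(\beta)=G^{\mu_D}-G^{\mu_*}-\bar x,\qquad \Phi=\sum_{j\ge d}G_j^{\mu_D}.
$$

**Lemma 2.** *Let $\omega^2=\|F\|_{L^2}^2+p^{-k}$. For every design and every $\epsilon\in(0,1]$:*

*(i) $\mathbb E\|F\|^4\le C\omega^4$;*

*(ii) $\mathbb E\sup_{\|\zeta\|\le\epsilon}\|F(z+\zeta)-F(z)\|^2\le C\epsilon^2\omega^2$;*

*(iii) $\|\sum_{j\ge d}F_j-\Phi\|_{L^2}^2\le Cp^{-k}$;*

*(iv) $\mathbb E(\beta^\top\Phi)^2\le C(\|F\|_{L^2}^2/p+p^{-k})$.*

*Proof.* The measures are positive and $|x^\top x'|\le B^2p$. Hence $|a_j|\le B^{2(j-l)}a_l$ whenever $l$ is even and $j\ge l$. Taking $l=d+1$ in (6) gives
$$
\sum_{j\ge d}3^j\|G_j^\mu\|_{L^2}^2\le C\|G_d^\mu\|_{L^2}^2 .\tag{7}
$$
Under $\mu_*\otimes\mu_*$, the product $x^\top x'$ is a sum of $p$ independent, centered, bounded variables. Hoeffding's inequality gives $a_l(\mu_*)\le Cp^{-l/2}$ for $l=2k$ and $l=2k+2$. Thus
$$
\|G_d^{\mu_*}\|_{L^2}^2\le Cp^{-k},\qquad \|G_{2k-1}^{\mu_*}\|_{L^2}^2\le Cp^{1-k}.\tag{8}
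$$
Together, (7) and (8) prove (iii). Since $G_d^{\mu_D}=F_d+G_d^{\mu_*}$, they also give
$$
\sum_j3^j\big(\|F_j\|_{L^2}^2+\|\Phi_j\|_{L^2}^2\big)\le C\omega^2 .\tag{9}
$$
Now (i) follows from (5).

The function $F$ is entire. By its Taylor series and the Cauchy–Schwarz inequality, the supremum in (ii) is at most
$$
(e^{\epsilon^2}-1)\sum_{l\ge1}\|\nabla^lF(z)\|_{\mathrm F}^2/l!.
$$
So (ii) follows from (3) and (9).

For (iv), differentiating (6) gives
$$
\mathrm{div}\,\Phi=\rho\sqrt p\sum_{j\ge2k}\int s(x)H_j(\rho x/\sqrt p)\,d\tilde\mu_D(x).
$$
Since $2k$ is even and $s\le B^2$, equations (6) and (8) yield
$$
\mathbb E(\mathrm{div}\,\Phi)^2\le Cp\,a_{2k}(\mu_D)\le C\|G^{\mu_D}_{2k-1}\|_{L^2}^2\le C(\|F\|_{L^2}^2+p^{1-k}).
$$
By (4) and (9), $\mathbb E(z^\top\Phi)^2$ obeys the same final bound. Multiplying by $\rho^2/p$ proves (iv). ∎

**Lemma 3.** *If a sequence of designs has $\|F\|_{L^2}\to0$ at both radii, then at $\rho=r$,*
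$$
\liminf\frac Mp\|\Phi\|_{L^2}^2\ge e^{r^2}T_k(r^2).
$$

*Proof.* Put $c_\mu(\rho)=\int se^{\rho^2s/2}d\mu$. A Gaussian integral gives
$$
\mathbb E\beta^\top F=\rho^2\{c_{\mu_D}(\rho)-c_{\mu_*}(\rho)\},
$$
and the left side is at most $\rho\|F\|_{L^2}$ in absolute value. Under $\mu_*$, $s$ is bounded and tends to 1 in probability. Therefore $c_{\mu_D}(\rho)\to e^{\rho^2/2}$ at both radii.

Write $s_i=s(x_i)$ and $\tilde w_i=w_ie^{r^2s_i/2}$. The numbers $\nu_i=\tilde w_is_i/c_{\mu_D}(r)$ form a probability vector. With $\bar s=\sum_i\nu_is_i$, Jensen's inequality gives
$$
e^{-3r^2\bar s/8}\le\sum_i\nu_ie^{-3r^2s_i/8}=\frac{c_{\mu_D}(r/2)}{c_{\mu_D}(r)}\to e^{-3r^2/8}.
$$
Hence $\liminf\bar s\ge1$.

By Taylor's theorem, $T_k(u)=e^{\theta u}u^d/d!$ for some $\theta\in(0,1)$. Since $d$ is odd, $uT_k(r^2u)\ge0$ for every real $u$. With $u_{il}=x_i^\top x_l/p$, we may therefore drop the off-diagonal terms:
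$$
\frac{\|\Phi\|_{L^2}^2}{p}=\sum_{i,l}\tilde w_i\tilde w_l\,u_{il}T_k(r^2u_{il})
\ \ge\ c_{\mu_D}(r)^2\sum_{j\ge d}\frac{r^{2j}}{j!}\sum_i\nu_i^2s_i^{j-1}.
$$
For $j\ge3$, the Cauchy–Schwarz and Jensen inequalities give
$$
\sum_i\nu_i^2s_i^{j-1}\ge\frac1M\Big(\sum_i\nu_is_i^{(j-1)/2}\Big)^2\ge\frac{\bar s^{\,j-1}}M.
$$
Fatou's lemma completes the proof. ∎

*Proof of Proposition 1.* Put $V=e^{r^2}T_k(r^2)$. Take any sequence of designs, and let $u_\rho=\sqrt{M/p}\,\|F\|_{L^2}$. Since $p^{-k}=o(p/M)$ and $\|P\|\le1$, Lemma 2(ii) gives
$$
\sqrt{\ell_\rho}\ge\sqrt{M/p}\,\|PF\|-o_p(1+u_\rho).\tag{10}
$$
Let $K\ge1$ be a constant, chosen below. By passing to subsequences, it suffices to treat two cases.

**Case 1: $u_\rho>K$ at one fixed radius.** By Lemma 2(i) and the Paley–Zygmund inequality, $\|F\|\ge\|F\|_{L^2}/2$ with probability at least $c_0>0$, where $c_0$ does not depend on $K$. Also $\|PF\|\ge\|F\|/(1+\|\beta\|^2)$, and $\|\beta\|\to\rho$ in probability. By (10),
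$$
\liminf\mathbb E(\ell_\rho\wedge A)\ge c_0\min\Big\{A,\frac{K^2}{9(1+r^2)^2}\Big\}.
$$
Fix $K$ so that the right side is at least $V/\alpha$ for all large $A$.

**Case 2: $u_\rho\le K$ at both radii.** Since $p/M\to0$, Lemma 3 applies. Work at $\rho=r$. Lemma 2(iii) gives $\mathbb EF^\top\Phi=(1+o(1))\|\Phi\|_{L^2}^2$. Since $I-P=\beta\beta^\top/(1+\|\beta\|^2)$, Lemma 2(iv) gives
$$
|\mathbb E(F-PF)^\top\Phi|\le\|F\|_{L^2}\|\beta^\top\Phi\|_{L^2}=o(p/M).
$$
By the Cauchy–Schwarz inequality, $\|PF\|_{L^2}\ge(1-o(1))\|\Phi\|_{L^2}$.

Thus $Y=(M/p)\|PF\|^2$ has $\mathbb EY\ge V-o(1)$, while Lemma 2(i) gives $\mathbb EY^2\le CK^4$. Using $Y\wedge A\ge Y-Y^2/A$ and (10), we obtain
$$
\liminf\mathbb E(\ell_r\wedge A)\ge V-CK^4/A.
$$
Letting $A\to\infty$ proves the proposition. ∎

### C.2 Least favorable datasets

Fix $r<L$, an even sample size $n=n_p$, and a weight $\tau=o(n)$. Let $\beta=\rho z/\sqrt p$. The event
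$$
\Omega=\{\,|\|\beta\|-\rho|\le p^{-1/4},\ \|\beta\|_\infty\le p^{-1/4}\}
$$
has probability tending to one.

On $\Omega$, put $g=\nabla\Psi(\beta)$ and form a two-arm dataset. Half the subjects have covariate $\theta g$ and fail at distinct times. The others have covariate 0 and are censored afterwards. Then $Q(b)=f(\theta g^\top b)$, where
$$
f(u)=\sum_{i=1}^{n/2}\{u-\log(ie^u+n/2)\},\qquad f'(u)\ge\frac{n}{2(1+e^u)},\qquad |f''|\le\frac n8 .
$$
For large $p$, the intermediate value theorem gives a smallest $\theta\in(0,6\tau/n)$ with $\theta f'(\theta g^\top\beta)=\tau$. For this choice, $\nabla Q(\beta)=\tau\nabla\Psi(\beta)$. Hence $\hat\beta_\infty=\beta$, and the instance lies in $\mathcal I_L$. Moreover, $\|\nabla^2Q\|/\tau\le C\tau/n\to0$ everywhere.

Suppose also that $\|\Delta\|\le\epsilon_p/\sqrt p$. Lemma 1 gives $J/\tau=e^{\rho^2/2}P^{-1}+o(1)$. By (2), uniformly over designs,
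$$
\frac Mp\|\Delta\|^2\ge(1-o(1))e^{-r^2}\ell_\rho\quad\text{on }\Omega\cap\{\|\Delta\|\le\epsilon_p/\sqrt p\}.\tag{11}
$$

Now take $\epsilon_p=(p^2/M)^{1/4}$. If $\|\Delta\|>\epsilon_p/\sqrt p$, then $(M/p)\|\Delta\|^2>\epsilon_p^{-2}>A$ for large $p$. So, at each radius, the maximal risk of any scheme is at least
$$
e^{-r^2}\,\mathbb E_D\mathbb E_z(\ell_\rho\wedge A)-o(1).
$$
Add these two bounds with weights 1 and $\alpha$. Proposition 1 gives $(1+\alpha)\underline{\mathcal R}\ge T_k(r^2)$. Let $\alpha\downarrow0$ and $r\uparrow L$. ∎

## Appendix D. Proof of Theorem 2

### D.1 Variance of the design

This subsection holds for every $k\ge1$. We use two facts about a field $\mathbb F_q$ of characteristic two.

- **BCH property.** The sum of $b_l(x)$ over a nonempty set of at most $2l$ nonzero elements is nonzero. Otherwise, squaring would make all power sums of orders $1,\dots,2l$ vanish, contrary to Vandermonde's determinant.
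- **Weil bound** (Lidl and Niederreiter, 1997, Theorem 5.38). If the polynomial $\varphi$ has odd degree, then $|\sum_x(-1)^{\mathrm{Tr}\,\varphi(x)}|\le(\deg\varphi-1)\sqrt q$.

For $S\subset\{1,\dots,p\}$ of size $s\ge1$, put $\pi_s=N\,\mathbb P(\sum_{j\in S}v_j=0)$. Set $\pi_0=0$.

**Lemma 4.** *We have $\pi_s=0$ for $s\le2k+1$. Uniformly over $2k+2\le s\le p$, we have $\pi_s\le(1+o(1))e^{s(s+1)/q}$.*

*Proof.* For $1\le s\le2k$, the first component of the sum is nonzero by the BCH property. For $s=2k+1$, the second component is a sum of $4k+2$ vectors $b_{2k+1}(x)$. An odd number of the arguments lie in $W_0$, so at least one survives the cancellation of equal pairs. The BCH property applies again.

Now let $s\ge2k+2$. For independent copies $u_1,\dots,u_s$ of a random element of a binary vector space with $N'$ elements,
$$
N'\,\mathbb P\Big(\sum_ju_j=0\Big)=\sum_\chi\{\mathbb E\chi(u_1)\}^s\le1+N'\lambda^{2k+2},\qquad \lambda=\max_{\chi\ne1}|\mathbb E\chi(u_1)|.\tag{12}
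$$
A nontrivial character evaluated at $b_l(x)$ has the form $(-1)^{\mathrm{Tr}\,\varphi(x)}$, where $\varphi$ has odd degree at most $2l-1$.

For the first component, suppose initially that the $\xi_j$ are independent and uniform on $\mathbb F_q$. The Weil bound gives $\lambda\le Cq^{-1/2}$. With $N'=q^k$, (12) is at most $1+C/q$. We then condition on the $\xi_j$, $j\in S$, being distinct and nonzero. Since $s\le q/2$, this event has probability $\prod_{i=1}^s(1-i/q)\ge e^{-s(s+1)/q}$.

For the second component, the indicator of $W_i$ on nonzero elements is $\{1+(-1)^{i+\mathrm{Tr}(x^{4k+3})}\}/2$. Apply the Weil bound to $x^{4k+3}$, $\varphi$ and $\varphi+x^{4k+3}$. It shows that $|W_i|=q_0/2+O(\sqrt{q_0})$ and that each nontrivial character sum over $W_i$ is $O(\sqrt{q_0})$. Independence of $\eta_j$ and $\eta_j'$ then gives $\lambda\le C/q_0$. With $N'=q_0^{2k+1}$, (12) is at most $1+C/q_0$.

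The two components are independent, so the bounds multiply. ∎

Write $x_S=\prod_{j\in S}x_j$. The average of $x_S$ over a block is $\sigma_S\mathbf 1\{\sum_{j\in S}v_j=0\}$. In particular, $\bar x=0$. The variables $\sigma_S$ are orthonormal and the blocks are independent. So the design average of $f=\sum_S\hat f(S)x_S$ is unbiased, with variance
$$
\frac1m\sum_S\pi_{|S|}\hat f(S)^2,\qquad m=N\lfloor M/N\rfloor\sim M.
$$

Put $t_j=\tanh\beta_j$. Then $e^{x^\top\beta}=\Psi(\beta)\sum_St_Sx_S$, and $\sum_{|S|=s}t_S^2\le\|t\|^{2s}/s!$. Taking $f=x_je^{x^\top\beta}$ gives
$$
\begin{aligned}
\mathbb E\,U_{D,j}(\beta)^2&=\frac{\Psi(\beta)^2}m\sum_{S\not\ni j}(\pi_{|S|+1}+t_j^2\pi_{|S|})\,t_S^2\\
&\le\frac{\Psi(\beta)^2}M\{T_k(\|t\|^2)+Ct_j^2+o(1)\}.
\end{aligned}\tag{13}
$$
This is uniform in $j$ and $\|\beta\|\le L+1$. It follows by dominated convergence, since Lemma 4 gives $\pi_s\le Ce^{s/2}$ and $\limsup\pi_s\le1$ for each fixed $s$.

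The same calculation for $x_jx_{j'}e^{x^\top\beta}$ gives variance at most $C/M$. Thus, uniformly on the same ball,
$$
\mathbb E\|U_D(\beta)\|^2=O(p/M),\qquad \mathbb E\|\nabla U_D(\beta)\|_{\mathrm F}^2=O(p^2/M).\tag{14}
$$

### D.2 From the gradient to the estimator

**Lemma 5.** *Suppose Condition 1 holds, $M/p^2\to\infty$, and a scheme satisfies (14). Put $\beta=\hat\beta_\infty$. Uniformly over $\mathcal I_L$, with probability tending to one, $\hat\beta_D$ exists and*
$$
(1-o(1))\,\Delta^\top\nabla^2\Psi(\beta)\Delta\le-U_D(\beta)^\top\Delta .
$$

*Proof.* Let $\epsilon_p=(p^2/M)^{1/4}$. By (14), with probability tending to one, $\|\nabla U_D(\beta)\|\le\epsilon_p$ and $\sqrt p\,\|U_D(\beta)\|\le\epsilon_p^{3/2}$. On this event, for $\|h\|\le\epsilon_p/\sqrt p$, Lemma 1 gives
$$
\nabla^2\Psi_D(\beta+h)\succeq e^{-B\epsilon_p}\nabla^2\Psi_D(\beta)\succeq(1-o(1))\nabla^2\Psi(\beta).
$$
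Since $Q$ is concave,
$$
h^\top\nabla(\Psi_D-Q/\tau)(\beta+h)\ge U_D(\beta)^\top h+(1-o(1))\,h^\top\nabla^2\Psi(\beta)h.
$$
The right side is positive when $\|h\|=\epsilon_p/\sqrt p$. Apply the sphere argument, and then set $h=\Delta$. ∎

*Proof of Theorem 2.* By (1), $\nabla^2\Psi(\beta)\succeq\Psi(\beta)\Lambda$, where $\Lambda=\mathrm{diag}(1-t_j^2)$. Put $b=\|\beta\|_\infty$ and $y=\tanh^2b$. The eigenvalues of $\Lambda$ lie in $[1-y,1]$, so $(I-\Lambda)\{\Lambda-(1-y)I\}\succeq0$. This gives Kantorovich's inequality
$$
(2-y)\,h^\top\Lambda h\ge\|\Lambda h\|^2+(1-y)\|h\|^2\ge2\sqrt{1-y}\,\|h\|\|\Lambda h\|.
$$
Combine it with Lemma 5 and $|U_D^\top\Delta|\le\|\Lambda^{-1}U_D\|\|\Lambda\Delta\|$. With probability tending to one,
$$
\|\Delta\|^2\le(1+o(1))\,\frac{(1-y/2)^2}{1-y}\,\frac{\|\Lambda^{-1}U_D(\beta)\|^2}{\Psi(\beta)^2}.
$$
The middle factor is at most $e^{-y}\cosh^2b\le e^{\delta}$, where $\delta=b^2-y\ge0$. Also $\sum_j(1-t_j^2)^{-2}=p+O(1)$. The exceptional event contributes $o(1)$ to the truncated risk. Hence (13) gives
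$$
\mathbb E\Big(\frac Mp\|\Delta\|^2\wedge A\Big)\le e^\delta T_k(\|t\|^2)+o(1).
$$
Since $T_k'\ge T_k$ on $[0,\infty)$, we have $e^\delta T_k(u)\le T_k(u+\delta)$ for $u\ge0$. Finally, $\|t\|^2+\delta\le\|\beta\|^2\le L^2$. Therefore $\overline{\mathcal R}\le T_k(L^2)$, and Theorem 1 gives the stated equality. ∎

## Appendix E. Proof of Theorem 3

**Necessity.** Suppose $\mathcal R_1\to0$ but $\log M/\log p\not\to\infty$. Along a subsequence, $M=o(p^{k+1})$ for some $k$.

Take schemes with $\|\Delta\|^2=o_p(p/M)$ uniformly over $\mathcal I_L$. Since $M\ge p^2$, we can choose $\epsilon_p\to0$ so slowly that $\mathbb P(\|\Delta\|>\epsilon_p/\sqrt p)\to0$ uniformly. Inequality (11) holds for any such sequence. It gives $\ell_\rho\to0$ in probability at both radii, contrary to Proposition 1.

**Sufficiency.** Fix $l\ge1$, and let $q$ be the power of two in $[2p,4p)$. Divide $(0,1)$ into $q$ equal cells labeled by $\mathbb F_q$, and fix distinct $\xi_1,\dots,\xi_p\in\mathbb F_q$.

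To form a block, draw independent uniform $\gamma_j\in\mathbb F_q\setminus\{0\}$ and $\zeta_j\in\mathbb F_q$. Create one subject for each polynomial $\varphi$ over $\mathbb F_q$ of degree less than $l$. Its $j$th covariate is the quantile function of $X_j^*$, evaluated at an independent uniform point of the cell $\gamma_j\varphi(\xi_j)+\zeta_j$. Its time is $1/h_0^+$. Use $\lfloor M/q^l\rfloor$ independent blocks. Each covariate vector has the law of $X^*$, and there are $(1-o(1))M$ of them.

For a function $f$, let $\bar f$ be its conditional mean given the cells, viewed as a function on $\mathbb F_q^p$. Consider the character indexed by $a\in\mathbb F_q^p\setminus\{0\}$. Its block average is
$$
(-1)^{\mathrm{Tr}(a^\top\zeta)}\,\mathbf 1\Big\{\sum_ja_j\gamma_j\xi_j^i=0\text{ for }0\le i<l\Big\}.
$$
By Vandermonde's determinant, the indicator vanishes if $a$ has at most $l$ nonzero entries. Otherwise its mean is at most $(q-1)^{-l}$, as one sees by conditioning on all but $l$ of the relevant $\gamma_j$. These block averages are centered and orthogonal because $\zeta$ is uniform.

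Let $f_0$ be any polynomial of degree at most $l$. Then $\bar f_0$ involves only characters with at most $l$ nonzero entries. By the law of total variance and Parseval's identity, the variance of the design average of $f$ is at most
$$
\frac{1+o(1)}M\big\{\mathbb E(f-\bar f)^2+\mathbb E(f-f_0)^2\big\}.
$$
Taking $f_0=0$ gives (14).

Now take $f=x_j(e^{x^\top\beta}-1)$, whose integration error is $U_{D,j}(\beta)$. Let $f_0$ be its Taylor polynomial of degree $l$. Then $|f-f_0|\le B2^{-l}e^{3|x^\top\beta|}$, so $\mathbb E(f-f_0)^2\le C4^{-l}$, with $C$ independent of $l$.

Let $X$ and $X'$ be conditionally independent covariate vectors with the same cells. The coordinates of $X-X'$ are independent and centered, with variance at most $4B^2/q$. Hence $X_j-X_j'$ and $(X-X')^\top\beta$ tend to zero in $L^2$, uniformly in $j$ and $\|\beta\|\le L$. Since $X^\top\beta$ has bounded exponential moments,
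$$
\mathbb E(f-\bar f)^2=\tfrac12\mathbb E\{f(X)-f(X')\}^2\to0.
$$
Lemmas 1 and 5 give $\|\Delta\|\le C\|U_D(\hat\beta_\infty)\|$ with probability tending to one. Thus $\limsup\mathcal R_1\le C4^{-l}$ for every $l$. ∎

## Appendix F. Proof of Theorem 4

The matrix $-\nabla^2Q$ is a sum of weighted covariance matrices over risk sets. Moving its argument by $h$ multiplies each normalized weight, and hence each variance, by a factor within $e^{\pm2\max_i\|X_i\|\|h\|}$. By Condition 2, for every fixed $K$,
$$
\sup_{\|b-\beta_0\|\le K\sqrt{p/n}}\big\|-\nabla^2Q(b)/n-\hat\Sigma\big\|=o_p(1).\tag{15}
$$
The gradient of $Q-\tau\Psi$ at $\beta_0$ has norm $O_p(\sqrt{np})$. The sphere argument therefore gives $\|\hat\beta_\infty-\beta_0\|=O_p(\sqrt{p/n})$. These bounds are uniform in $\beta_0$ and do not involve the design.

**Part (a).** Fix $r<L$, and draw $\beta_0=\rho z/\sqrt p$ independently of the covariates. Then $D$ is independent of $z$, and $\|\beta_0\|\le L$ with probability tending to one.

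On $\{Z\le A\}$,
$$
\|\Delta\|\le\|\hat\Sigma^{-1}\|\,\frac\tau n\sqrt{\frac{Ap}M}=o_p(\sqrt{p/n}).
$$
Put $\epsilon_p=(p^2/n)^{1/4}$. On $\{Z\le A\}$, apart from an event of vanishing probability, $\|\hat\beta_D-\beta_0\|\le\epsilon_p/\sqrt p$. There, (15) and Lemma 1 give $J/n=\hat\Sigma+o_p(1)$. By (2),
$$
Z=(1+o_p(1))\frac Mp\|U_D(\hat\beta_D)\|^2\ge(1-o_p(1))\,\ell_\rho .
$$
Consequently $\mathbb E(Z\wedge A)\ge\mathbb E_D\mathbb E_z(\ell_\rho\wedge A)-o(1)$ at both radii. Proposition 1 gives $(1+\alpha)\underline{\mathcal S}\ge e^{r^2}T_k(r^2)$. Let $\alpha\downarrow0$ and $r\uparrow L$.

**Part (b).** The design is independent of the data, so (13) and (14) apply conditionally at $\beta=\hat\beta_\infty$. Here $\|\beta\|\le L+o_p(1)$. By (15) and the sphere argument,
$$
\|\Delta\|=O_p\big(\tau n^{-1}\sqrt{p/M}\big)=o_p(p^{-1/2}).
$$
On the segment between the two estimators,
$$
\|\nabla^2\Psi_D\|\le e^{\sqrt p\|\Delta\|}\big(C+\|\nabla U_D(\beta)\|\big)=O_p(\sqrt p).
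$$
Since $\tau\sqrt p/n\to0$, we get $J_D/n=\hat\Sigma+o_p(1)$. By (2), $Z=(1+o_p(1))(M/p)\|U_D(\beta)\|^2$. Sum (13) over $j$, and use $\Psi(\beta)^2\le e^{\|\beta\|^2}$ and $\|t\|\le\|\beta\|$. This gives $\mathbb E(Z\wedge A)\le e^{L^2}T_k(L^2)+o(1)$. ∎

**An example satisfying Condition 2.** Suppose the subjects are i.i.d., their covariates satisfy Condition 1, and $p^2/n\to0$. Let censoring occur only at the end of the study, where the cumulative baseline hazard is a fixed positive number.

Then $\|X_i\|^2\le B^2p=o(n/p)$. The information identity gives $\mathbb E\|\nabla Q(\beta_0)\|^2=n\,\mathbb E\,\mathrm{tr}\,\hat\Sigma\le nB^2p$.

For the eigenvalues of $\hat\Sigma$, note that the number of events is of order $n$, and that every risk set lies between the set of survivors and the full sample. Put $\tilde X_i=(1,X_i^\top)^\top$. It suffices to bound above and below the eigenvalues of $n^{-1}\sum_ie^{X_i^\top\beta_0}\tilde X_i\tilde X_i^\top$, summed over either of these two sets.

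Each matrix differs from its mean by $O_p(p/\sqrt n)$ in Frobenius norm. For unit $u$, we have $\mathbb E(u^\top\tilde X)^2=1$ and $\mathbb E(u^\top\tilde X)^4\le C$, so the Cauchy–Schwarz inequality bounds the means above. For the lower bound, restrict to $\{|X^\top\beta_0|\le K\}$, where both the weight and the survival probability are bounded below. The complement has probability at most $L^2/K^2$, so for large $K$ it carries less than half of $\mathbb E(u^\top\tilde X)^2$.
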